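# The Limits of Bounded Extrapolation for Large-batch Training with Constant-Step Nesterov Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Extrapolated SGD (Lin et al., 2020) lets every worker displace the model before computing its gradient, and feeds the averaged gradients to Nesterov momentum. Its known non-convex guarantees lose a factor $W=1/(1-u)$ at momentum $u$, exactly as they do without extrapolation. We determine how much of this loss a bounded extrapolation can recover.

We consider $L$-smooth objectives with initial gap $\Delta$, a fixed momentum, any constant stepsize, and a target gradient norm $\varepsilon$ with $\varepsilon^2\le cL\Delta/W$ for a small constant $c$. Displacements have norm at most $R\varepsilon/L$, where $R\le1$. If the batch gradient has variance $n\varepsilon^2$, the optimal worst-case number of rounds is
$$\Theta\Big(\frac{L\Delta}{\varepsilon^2}\Big[n+\min\Big\{W,\ \Big(\frac WR\Big)^{2/3}+\frac{\sqrt{Wn}}R\Big\}\Big]\Big).$$
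The lower bound holds for the best query point, even if the rule knows the objective and all future mini-batches. A saturated look-ahead along the momentum buffer attains it. At $R=1$ the loss therefore falls from $W$ to $W^{2/3}$ and no further. In contrast, past-gradient extrapolation (extrap-SGD) keeps the full factor $W$ for every constant choice of its two stepsizes.

## 1. Introduction

Large-batch training spends parallel computation to save sequential rounds, and its standard optimizer is mini-batch SGD with Nesterov momentum. The savings stop beyond some batch size (Shallue et al., 2019). Lin et al. (2020) address this with *extrapolated SGD*, in which each worker evaluates its gradient at a displaced copy of the model. The displacement can be random noise or, in their main method extrap-SGD, a step along the worker's previous gradient. Sharpness-aware methods have the same form (Foret et al., 2021; Becker et al., 2024).

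Lin et al. observe faster optimization in experiments, but their bounds show no benefit from extrapolation. With or without it, the guaranteed number of rounds is $W=1/(1-u)$ times that of SGD without momentum. This factor matters when $u$ is kept close to one for its benefits on easier problems. Their bound for random displacements also needs the displacement to be $O(\varepsilon/L)$ to certify gradient norm $\varepsilon$.

This leaves two questions. *Is the momentum factor real for extrap-SGD? How much of it could the best possible extrapolation of a given size remove?*

We answer both for smooth non-convex objectives, fixed momentum, constant stepsizes and sufficiently small $\varepsilon$. Our contributions are the following.

- We prove a lower bound for all extrapolation rules of radius $\rho\le W\varepsilon/L$, including adaptive, randomized and worker-dependent ones (Theorem 4.2). We prove an upper bound for a simple look-ahead rule (Theorem 4.3). The two match up to absolute constants at every batch size if $\rho\le\varepsilon/L$, and over the whole range of radii if gradients are exact.
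- At radius $\varepsilon/L$, the optimal speedup in the batch size is first linear, then a square root, and then flat. Extrapolation of this size does not extend the linear regime, but it lowers the final plateau by a factor of order $W^{1/3}$ (Section 5).
- The rules analyzed by Lin et al. obtain none of this gain. Extrap-SGD and IID-noise extrapolation need $\Omega(WL\Delta/\varepsilon^2)$ rounds at every extrapolation scale (Theorem 4.7).

## 2. Related Work

**Momentum in non-convex optimization.** Mini-batch SGD needs $O(L\Delta\varepsilon^{-2}(1+n))$ rounds when the batch gradient has variance $n\varepsilon^2$ (Ghadimi & Lan, 2013). Building on Yu et al. (2019), Lin et al. (2020) prove $O(L\Delta\varepsilon^{-2}W(1+n))$ for Nesterov momentum and for extrap-SGD. For heavy-ball momentum, the analysis of Liu et al. (2020) gives $O(L\Delta\varepsilon^{-2}(W+n))$. We take this last rate as the baseline and improve on it.

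**Lower bounds.** The oracle bounds of Carmon et al. (2020) and Arjevani et al. (2023) are attained by SGD, so they cannot detect a cost of momentum. Drori & Shamir (2020) give bounds specific to SGD.

Closer to our constructions, Tao et al. (2026) prove lower bounds for momentum methods in a matrix geometry. They use rotating gradients, a driver coordinate that moves an auxiliary one, and a "guard" that keeps the initial gradients large. We also use a driver and a guard. Ma & Zhang (2026) pass motion along fresh coordinates to bound heavy ball on convex functions. Fitting a function to a prescribed trajectory is classical (Cartis et al., 2010), and cycles of momentum methods appear in Lessard et al. (2016) and Goujaud et al. (2023). The new difficulty here is that one instance must withstand every sequence of displacements, so its trajectory cannot be prescribed.

**Critical batch size.** Shallue et al. (2019) report regimes of perfect scaling, diminishing returns and saturation. Morwani et al. (2026) and Wang et al. (2026) study the effect of momentum on batch-size scaling in regression models. Our setting is the non-convex worst case.

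**Look-ahead along the momentum.** Shifting the gradient point along the velocity is known to create Hessian-driven damping (Alecsa et al., 2021). Unbounded long look-aheads underlie gradient transport (Arnold et al., 2019). Momentum-SAM (Becker et al., 2024) displaces the model by a fixed distance along the velocity, with the aim of better generalization. Our algorithm is a softened version of that rule, placed on top of Nesterov momentum. What we add is its rate and its optimality. We know of no earlier lower bound in terms of the extrapolation radius.

## 3. Optimization with Bounded Extrapolation

**Problem setting and notation.** We minimize $f=\frac1M\sum_{i=1}^Mf_i$ over $\mathbb R^d$ with $K$ workers. In round $t$, worker $k$ draws a mini-batch $\mathcal I_t^k$ of size $B$. The momentum $u\in[0,1)$ and the stepsize $\gamma>0$ are constant. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

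### 3.1 The Extrapolation Framework

Starting from $x_0=v_0=0$, extrapolated SGD performs
$$z_t=x_t+uv_t,\qquad y_t^k=z_t+e_t^k,\qquad g_t=\frac1{KB}\sum_{k=1}^K\sum_{i\in\mathcal I_t^k}\nabla f_i(y_t^k),$$
$$v_{t+1}=uv_t-\gamma g_t,\qquad x_{t+1}=x_t+v_{t+1}.\tag{1}$$
We call $y_t^k$ the *query points*. Nesterov momentum is the case $e_t^k=0$. Extrap-SGD takes $e_0^k=0$, and afterwards $e_t^k$ is $-\hat\gamma$ times the worker's previous mini-batch gradient.

A *rule of radius $\rho$* is any choice of displacements with $\|e_t^k\|\le\rho$. It may depend on the functions $f_i$ and on all past, present and future mini-batches. This class includes sharpness-aware minimization with a Nesterov base optimizer.

### 3.2 Saturated Look-ahead

Our upper bound uses a rule that needs no extra gradients, memory or communication.

> **Algorithm 1** (saturated look-ahead)
>
> **input:** stepsize $\gamma$, momentum $u$, radius $\varrho\ge0$, saturation speed $\nu>0$, horizon $T$.
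>
> **for** $t=0,\dots,T-1$:
> 1. $y_t=x_t+uv_t+\varrho\,v_t/(\nu+\|v_t\|)$
> 2. $v_{t+1}=uv_t-\frac{\gamma}{KB}\sum_k\sum_{i\in\mathcal I_t^k}\nabla f_i(y_t)$
> 3. $x_{t+1}=x_t+v_{t+1}$
>
> **output:** $y_t$ for a uniformly random $t<T$.

## 4. Theoretical Analysis of Bounded Extrapolation and Extrap-SGD

We work under the assumptions of Lin et al. (2020).

**Assumption 1 (Sampling).** All sample indices are independent and uniform on $[M]$.

**Assumption 2 (Variance).** $\mathbb E_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\sigma^2$ for every $x$.

**Assumption 3 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

An *instance* is a problem, of any dimension, that satisfies these assumptions and has $f(0)-\inf f\le\Delta$. It is *noiseless* if all $f_i$ are equal. For a target $\varepsilon>0$, define
$$N=\frac{L\Delta}{\varepsilon^2},\qquad W=\frac1{1-u},\qquad n=\frac{\sigma^2}{KB\varepsilon^2},\qquad R=\frac{L\rho}{\varepsilon},$$
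$$P=\min\Big\{W,\ \Big(\frac WR\Big)^{2/3}+\frac{\sqrt{Wn}}R\Big\},$$
with $P=W$ when $R=0$.

### 4.1 Nesterov Momentum without Extrapolation

We first record the baseline. It is the Nesterov counterpart of the bound of Liu et al. (2020), and we prove it in Appendix C.

**Proposition 4.1.** *Let $e_t^k=0$ and $\gamma=(1-u)/(L(4W+60n))$. If $T\ge80N(4W+60n)$, then on every instance*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(z_t)\|^2\le\frac{\varepsilon^2}{10}.$$

Thus $W$ need not multiply the noise term. The remaining question concerns the term $NW$, which larger batches do not reduce.

### 4.2 The Complexity of Bounded Extrapolation

The next two theorems are our main results. Their proofs are in Appendices B and C.

**Theorem 4.2 (Lower bound for all rules).** *Let $0\le R\le W$ and $N\ge CW(1+R^2)$. For every $\gamma>0$ there is an instance on which the following holds with probability at least $0.9$, simultaneously for all rules of radius $\rho$:*
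$$\|\nabla f(y)\|\ge\varepsilon\qquad\text{whenever}\qquad\|y-z_t\|\le\rho\ \text{ for some }\ t\le cN\Big(\frac n{1+R}+P\Big).$$

The conclusion covers every query point, and also their average over the workers.

**Theorem 4.3 (Convergence of saturated look-ahead).** *Let $0\le R\le W$. There are $\gamma$, $\nu$ and $\varrho\le\rho$, depending only on $L,\varepsilon,W,n,R$, with the following property. On every instance and for every $T\ge CN(n+P)$, the output $y$ of Algorithm 1 satisfies $\|\nabla f(y)\|<\varepsilon$ with probability at least $0.9$.*

Let $T^\star$ be the least $T$ for which some stepsize and some rule of radius $\rho$ succeed on every instance. Success means that, with probability at least $1/2$, a query point of the first $T$ rounds has gradient norm below $\varepsilon$. Combining the theorems gives the following.

**Corollary 4.4.** *Let $0\le R\le W$ and $N\ge CW(1+R^2)$. If $R\le1$, or if $n\le P$, then*
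$$T^\star\asymp N(n+P).$$
*In particular, for exact gradients, $T^\star\asymp N\min\{W,(W/R)^{2/3}\}$.*

**Remark 4.5 (Origin of the exponents).** The following informal calculation guides the proofs. Take $L=\varepsilon=1$ and a valley of curvature $\lambda\le1$. An oscillation whose gradient has unit amplitude stores energy $1/\lambda$ and moves at speed $\sqrt{\gamma/\lambda}$. Friction removes $1/(W\lambda)$ of this energy per round. A displacement changes the gradient by at most $\lambda R$, so it removes at most $R\sqrt{\gamma\lambda}$ more.

For the worst $\lambda$, the total loss per round is $D\asymp1/W+(\gamma R^2/W)^{1/3}$, and the oscillation can be sustained for $N/D$ rounds. Convergence forces $\gamma\lesssim1/W$, which gives $(W/R)^{2/3}$. Sampling noise adds energy $\gamma n$ per round, and requiring $\gamma n\lesssim D$ gives $\sqrt{Wn}/R$.

**Remark 4.6.** If both $R>1$ and $n>P$, our bounds differ by at most a factor $O(1+R)$. We do not close this gap. The upper bound there is $O(Nn)$, the rate of SGD without momentum.

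### 4.3 Lower Bounds for Extrap-SGD and its Noise Variants

The rules of Lin et al. have no fixed radius, so they need a separate statement.

**Theorem 4.7.** *Let $N\ge CW$.*

*(a) For all $\gamma>0$ and $\hat\gamma\ge0$ there is a noiseless instance on which extrap-SGD has $\|\nabla f(y_t^k)\|\ge\varepsilon$ for all $k$ and all $t\le cNW$.*

*(b) Suppose that in each dimension the displacements follow a law that does not depend on the instance, and that $\mathbb E\|e_t^k\|^2\le\bar\rho^2$ for a finite $\bar\rho$ independent of the dimension. Then for every $\gamma>0$ there is an instance on which, with probability at least $0.8$, $\|\nabla f(y_t^k)\|\ge\varepsilon$ for all $k$ and all $t\le cN(W+n)$.*

**Remark 4.8.** By (a), the term $L\Delta/((1-u)T)$ in Corollary 4.6 of Lin et al. is tight for $T\ge CW^2$. Neither stepsizes outside their permitted range nor selecting the best query point can improve it. Part (b) covers the IID noise of their Theorem 4.8. Their variant based on centered gradient noise vanishes on noiseless instances, so (a) with $\hat\gamma=0$ covers it.

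## 5. Consequences for Large-batch Training

Let $b_0=\sigma^2/\varepsilon^2$, the critical batch size of SGD without momentum. For $\rho=\varepsilon/L$ and $N\ge CW$, our results give the following numbers of rounds, divided by $N$ and tight up to constants.

| Global batch size $KB$ | No extrapolation | Best rule of radius $\varepsilon/L$ |
|---|---|---|
| $KB\le b_0/W$ | $b_0/(KB)$ | $b_0/(KB)$ |
| $b_0/W\le KB\le b_0/W^{1/3}$ | $W$ | $\sqrt{Wb_0/(KB)}$ |
| $KB\ge b_0/W^{1/3}$ | $W$ | $W^{2/3}$ |

**Linear speedup.** In both columns the linear regime ends at $b_0/W$. Optimal extrapolation follows it with a square-root regime, so that batches up to $W^{2/3}$ times larger remain useful.

**The useful range of radii.** Under the condition on $N$ in Theorem 4.2, a radius below $\sqrt{1-u}\,\varepsilon/L$ gains at most a constant factor. At the other end, recovering the $O(N)$ rounds of gradient descent with exact gradients takes a radius of order $\varepsilon/((1-u)L)$.

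## 6. Conclusion

We characterized the worst-case value of extrapolation of radius at most $\varepsilon/L$ for constant-step Nesterov momentum, at every batch size and for small $\varepsilon$. Saturated look-ahead is optimal, while past gradients and IID noise leave the momentum factor intact.

The results describe scaling in $1-u$. Our constants are far from optimized and make no numerical prediction at $u=0.9$. The hard instances depend on the stepsize, and their dimension grows with the horizon. We do not treat stepsize schedules, adaptive rules that are bounded only on average, or generalization.

# Appendix: Proofs

## A. Conventions

Replacing $f_i(x)$ by $(L/\varepsilon^2)f_i(\varepsilon x/L)$, we may assume $L=\varepsilon=1$. The stepsizes become $\gamma L$ and $\hat\gamma L$, which we again call $\gamma$ and $\hat\gamma$. The radius becomes $R$, the allowed *gap* $f(0)-\inf f$ becomes $N$, and $\sigma^2/(KB)=n$.

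Put $a=1-u=1/W$ and $\eta=\gamma/a$. We use $u^W\le1/2$, and also $u^W\ge1/4$ when $a\le1/2$. From (1),
$$z_{t+1}-z_t=u^2v_t-\gamma(1+u)g_t=-\gamma\Big(g_t+\sum_{t'\le t}u^{t-t'+1}g_{t'}\Big).\tag{2}$$
In particular, a coordinate whose gradient has always been $-G$ advances by $\eta G(1-u^{t+2})$ in round $t$.

Round $t$ is *blocked* if $\|\nabla f(y)\|\ge1$ for all $y$ with $\|y-z_t\|\le R$. For sequences we write $(\kappa*h)_t=\sum_{t'<t}\kappa_{t-t'}h_{t'}$.

## B. Lower Bounds

We need five lemmas. Their statements about blocked rounds hold simultaneously for all rules of radius $R$.

For $\delta,X\ge0$, define the ramp $F_{\delta,X}$ by $F_{\delta,X}(0)=0$ and
$$F'_{\delta,X}(x)=\min\{0,\,-\delta+\tfrac12(x-X)_+\}.$$
It is $\frac12$-smooth and has gap $\delta X+\delta^2$.

**Lemma B.1 (Guard).** *If one coordinate enters every $f_i$ only through the summand $F_{1,\eta T+R}$, then all rounds $t\le T$ are blocked. This summand has gap $\eta T+R+1$.*

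*Proof.* By induction and (2), this coordinate of $z_t$ is at most $\eta t$. The partial derivative therefore equals $-1$ on the whole ball around $z_t$. ∎

**Lemma B.2 (Staircase).** *Let $G\ge1$ and $0=p_0<p_1<\cdots$, with $p_{t+1}-p_t<10G$ for at most $m$ values of $t$. There is a $1$-smooth $f:\mathbb R\to\mathbb R$ with gap at most $(10m+2)G^2$ and with $f'=-G$ on every interval $[p_t-G,p_t+G]$.*

*Consequently, if $\eta\ge20$, all rounds are blocked on a noiseless instance with gap at most $12W(1+R)^2$.*

*Proof.* Let $\varphi$ be the odd function with the following derivative on $[0,\infty)$. It equals $-1$ on $[0,1]$, rises with slope $1$ to $\sqrt{3/2}$, falls with slope $-1$ to zero, and then stays zero. Then $\varphi$ is $1$-smooth, vanishes outside $[-5,5]$, and satisfies $|\varphi|\le3/2$.

Set $f(x)=G^2\varphi(x/G)$ for $x\le0$. On an interval $[p_t,p_{t+1}]$ shorter than $10G$, continue $f$ with slope $-G$. On every other such interval, set
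$$f(x)=f(p_t)+G^2\varphi\Big(\frac{x-p_t}G\Big)+G^2\varphi\Big(\frac{x-p_{t+1}}G\Big),$$
so that $f(p_{t+1})=f(p_t)$. This function has the stated properties.

For the consequence, take $G=1+R$ and $p_{t+1}-p_t=\eta G(1-u^{t+2})$. These increments are at least $10G$ once $t+2\ge W$, so $m\le W$. By induction, every query returns $-G$ and $z_t=p_t$. ∎

**Lemma B.3 (Linear response).** *Suppose that $g_t=\lambda(z_t-h_t)$ on a block of coordinates, where $q=\gamma\lambda\in(0,1)$. On this block, $z=\kappa*h$ for a scalar sequence $\kappa$ with $\kappa_0=0$ that depends only on $q$ and $u$. Consider the cases*
$$\text{(O)}\quad q\le a^2/4,\qquad\qquad\text{(U)}\quad100a^2\le q\le a.$$
*In both cases, with $t_0=W+2a/q$,*
$$\|\kappa\|_1\le1+3\sqrt q\,W,\qquad\sum_{t\le t_0}\kappa_t^2\ge\frac{qW}{48}.\tag{3}$$
*In case (U) we also have $\sum_{t\ge1}|\kappa_t-\kappa_{t-1}|\le3$, and $\kappa_t=b\,r^t\sin((t+1)\omega)$ for $t\ge1$, where*
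$$1-a\le r\le1-\tfrac a2,\qquad0.99\sqrt q\le\omega\le1.01\sqrt q,\qquad\sqrt q\le b\le1.02\sqrt q.$$

*Proof.* Taking generating functions in (2) gives
$$\sum_t\kappa_t\zeta^t=\frac q{1-q}\Big(\frac1{Q(\zeta)}-1\Big),\qquad Q(\zeta)=1-(1-q)\zeta(1+u-u\zeta).$$
The discriminant of $Q$ is $(1-q)(a^2-q(1+u)^2)$. Moreover, $Q(1)=q$ and $Q'(1)=-(1-q)a$.

In case (O), $Q(\zeta)=(1-r_1\zeta)(1-r_2\zeta)$ with $r_1,r_2\in[0,1)$. Hence $\kappa\ge0$, $\sum_t\kappa_t=1$ and $\sum_tt\kappa_t=a/q$. By Markov's inequality, at least half of the mass lies on $1\le t\le2a/q$. Cauchy–Schwarz then gives $\sum_{t\le2a/q}\kappa_t^2\ge q/(8a)$.

In case (U) we have $q\le a\le1/100$ and $\sqrt q\,W\ge10$. The reciprocal roots of $Q$ are $re^{\pm i\omega}$, where $\omega\in(0,\pi/2)$ and
$$r^2=u(1-q),\qquad\sin^2\omega=q-\frac{(1-q)a^2}{4u}\in[0.99q,\,q].$$
This gives the formula for $\kappa_t$ with $b=q/((1-q)\sin\omega)$, the stated ranges, and $\|\kappa\|_1\le2bW$.

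For $t\le W$ we have $r^{2t}\ge1/16$. Also
$$\sum_{t=1}^{\lfloor W\rfloor}\sin^2((t+1)\omega)\ge\frac{\lfloor W\rfloor}2-\frac1{2\sin\omega}\ge\frac W3,$$
which proves (3). Finally, $\kappa_1\le2q$, and $|\kappa_t-\kappa_{t-1}|\le b\,r^{t-1}(a+\omega)$ for $t\ge2$. These terms sum to at most $2q+2.3qW\le3$. ∎

Fix the constants
$$c_1=\frac{4^{-13}}{101000},\qquad C_1=\frac4{c_1},\qquad c_0=\frac1{300C_1}.$$
For $\eta<20$, call $\lambda\in(0,c_0]$ *admissible* if $q=\gamma\lambda$ falls in case (O) or (U) and
$$\lambda R(1+\|\kappa\|_1)\le1.\tag{4}$$
In a quadratic block of curvature $\lambda$, condition (4) says that all displacements together change the gradient by at most one.

**Lemma B.4 (Oscillations sustained by noise).** *Let $\eta<20$, let $\lambda$ be admissible, and suppose $\eta\lambda n\ge400$. For every $T$ there is an instance with gap $\lesssim W+R+1/\lambda$ on which, with probability at least $0.9$, all rounds $t\le T$ are blocked.*

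*Proof.* Let $d=\lceil80(T+1)\rceil$, let $\xi_i$ range over $\{\pm\sigma/\sqrt d\}^d$, and set
$$f_i(x,w)=F_{1,\eta t_0+R}(x)+\tfrac\lambda2\|w\|^2+\langle\xi_i,w\rangle .$$
Assumptions 2 and 3 hold. The gap is as claimed, because $\eta t_0=\eta W+2/\lambda$. Lemma B.1 blocks the rounds $t\le t_0$.

On the $w$-block, let $\bar e_t$ be the average displacement and $\bar\xi_t$ the average of the $KB$ sampled vectors. Lemma B.3 applies with $h_t=-\bar e_t-\bar\xi_t/\lambda$. By (4), at every point of the ball around $z_t$, the gradient $\nabla_wf$ is within distance one of $-X_t$, where $X=\kappa*\bar\xi$. The process $X$ does not depend on the rule.

For $t\ge t_0$, (3) gives $\mathbb E\|X_t\|^2\ge nqW/48=\eta\lambda n/48\ge8$. The coordinates of $X_t$ are IID Rademacher sums, whose fourth moment is at most three times their squared variance. Hence $\operatorname{Var}\|X_t\|^2\le2(\mathbb E\|X_t\|^2)^2/d$. Chebyshev's inequality gives $\Pr(\|X_t\|<2)\le8/d$, and a union bound over $t$ finishes the proof. ∎

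The next lemma is the main construction. A *clock* coordinate slides down a gentle ramp, and every $\Theta(W)$ rounds it excites two fresh oscillators. They are excited at different phases, so they cannot both be near equilibrium at the same time.

**Lemma B.5 (Oscillations sustained by a clock).** *Let $\eta<20$ and let $\lambda$ be admissible. For every $T$ there is a noiseless instance with gap $\lesssim aT/\lambda+W+R+1/\lambda$ on which all rounds $t\le T$ are blocked.*

*Proof.* In case (O) we have $\eta\le a/(4\lambda)$, so Lemma B.1 suffices. Assume case (U), and round $T$ up to a positive integer. Put
$$A=\frac{C_1}\lambda,\qquad V=100\,\omega A,\qquad\delta=\frac V\eta,\qquad\Gamma=3VW.$$
Lemma B.3, condition (4) and the bound $q\le20c_0$ give
$$W\ge100,\quad\omega\le\tfrac1{250},\quad\Gamma\ge2700A,\quad R\le\tfrac1\lambda\le\tfrac A4,\quad\delta\le11C_1,\quad\delta V\lesssim\tfrac a\lambda.$$

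Fix a $C^2$ function $\Lambda:\mathbb R\to[0,1]$ that has support $[0,3]$, equals one on $[1,2]$, and satisfies $|\Lambda'|\le2$ and $|\Lambda''|\le10$. For $1\le j\le T$ and $l\in\{0,1\}$, define the pulses
$$\Lambda_{j,l}(s)=A\,\Lambda\Big(\frac{s-j\Gamma}A-6l\Big).$$
Their supports are disjoint. Let $H(0)=0$, and let $H'(w)$ be $\lambda w$ clipped to $[-4\lambda A,4\lambda A]$. The instance is
$$f(x,s,w)=F_{1,15\eta W+R}(x)+F_{\delta,2VT+A}(s)+\sum_{j,l}H\big(w_{j,l}-\Lambda_{j,l}(s)\big).\tag{5}$$

Each term of the last sum has a $45\lambda$-Lipschitz gradient, and at most one pulse is active at any $s$. The sum is therefore $46\lambda$-smooth, and $f$ is $1$-smooth. The sum is nonnegative and vanishes at the origin, so only the two ramps contribute to the gap. This gives the claimed bound on the gap.

Lemma B.1 blocks the rounds $t\le15W$. We treat the other rounds in three steps.

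*Step 1: the clock keeps its speed.* This step uses only that $|H'|\le4\lambda A$ and that the displacements of $s$ are at most $A/4$.

Let $s_t$ be the $s$-coordinate of $z_t$. Call $[j\Gamma-A,\,j\Gamma+10A]$ *zone* $j$. Define
$$E_t=s_{t+1}-s_t-V(1-u^{t+2}).$$
We show by induction that $|E_t|\le V/4$ for $t\le T$.

Suppose this holds before round $t$. Then $s_{t'}\le\frac54Vt'$ for $t'\le t$, so all queries so far lie on the linear part of the ramp. The $s$-component of $g_{t'}$ is therefore $-\delta+\beta_{t'}$, where $|\beta_{t'}|\le8\lambda A$, and $\beta_{t'}=0$ unless $s_{t'}$ lies in a zone.

No zone is reached in the rounds $t'\le2W$, so $E_{t'}=0$ in those rounds. Thus all increments before round $t$ are positive, and those from round $W$ onward satisfy
$$V/4\le s_{t'+1}-s_{t'}\le5V/4.\tag{6}$$
Consequently, up to round $t$, the clock spends at most $1+44A/V\le1/(2\omega)$ consecutive rounds in each zone. Its visits to successive zones are at least $(\Gamma-11A)/(5V/4)\ge W$ rounds apart. By (2) and $u^W\le1/2$,
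$$|E_t|\le2\gamma\sum_{t'\le t}u^{t-t'}|\beta_{t'}|\le2\gamma\cdot\frac{8\lambda A}{2\omega}\sum_{i\ge0}2^{-i}=\frac{16qA}\omega\le25\,\omega A=\frac V4 .$$
This completes the induction.

*Step 2: the response to the pulses.* Let $\bar\Lambda^{j,l}_t\in[0,A]$ be the average of $\Lambda_{j,l}$ over the query points of round $t$. It vanishes outside the window $I_{j,l}$ of rounds in which $s_t$ is within $A/4$ of the support of $\Lambda_{j,l}$. The window has at most $1/(2\omega)$ rounds, and $|\kappa_t|\le2\omega$. Hence
$$|(\kappa*\bar\Lambda^{j,l})_t|\le A\qquad(t\le T).\tag{7}$$
We claim that for each $t$ with $15W<t\le T$ there is a pair $(j,l)$ with
$$s_t>j\Gamma+10A\qquad\text{and}\qquad\lambda\,|(\kappa*\bar\Lambda^{j,l})_t|\ge4.\tag{8}$$

By (6), $s_t\ge(t-W-1)V/4>\Gamma+10A$. Let $j$ be the last zone that the clock has passed completely. Then $j\le T$, because $s_t\le\frac54VT$. Every round $t'$ spent in zone $j$ satisfies $t-t'\le(\Gamma+11A)/(V/4)\le13W$.

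For each $l\in\{0,1\}$, consider the smallest interval containing the phases $(t-t'+1)\omega$ for $t'\in I_{j,l}$. The clock travels at least $2.5A$ between the two windows. By (6), the two phase intervals are therefore at least $2\omega A/V=1/50$ apart. Their union has diameter at most $1/2$.

It follows that one of the two intervals has distance at least $1/100$ from $\pi\mathbb Z$. Otherwise both would come closer than $1/100$ to a multiple of $\pi$. The same multiple would contradict their separation, and different multiples would contradict the diameter bound. Choose $l$ for this interval. On it, the sine has constant sign and modulus at least $1/101$.

Whenever $s_{t'}-j\Gamma-6lA\in[\frac54A,\frac74A]$, we have $\bar\Lambda^{j,l}_{t'}=A$. By (6), this happens in at least $\lfloor1/(250\omega)\rfloor\ge1/(500\omega)$ rounds. All terms of the convolution have the same sign, so
$$|(\kappa*\bar\Lambda^{j,l})_t|\ge\frac\omega2\cdot4^{-13}\cdot\frac1{101}\cdot\frac A{500\omega}=c_1A=\frac4\lambda.$$
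This proves (8).

*Step 3: displacements cannot cancel the response.* Fix $(j,l)$. Let $w_t$ and $\bar e_t$ be the corresponding coordinates of $z_t$ and of the average displacement. As long as no clipping has occurred before round $t$, Lemma B.3 gives
$$w_t=(\kappa*\bar\Lambda^{j,l})_t-(\kappa*\bar e)_t.$$
By (4) and (7), the argument of $H$ then has modulus at most $2A+1/\lambda\le3A$ on the whole ball around $z_t$. By induction, no clipping occurs up to round $T$.

For the pair in (8), the pulse vanishes on this ball. By (4), we have $|\partial f/\partial w_{j,l}|\ge4-1$ there, so round $t$ is blocked. ∎

### B.1 Main proof of Theorem 4.2

If $\eta\ge20$, apply Lemma B.2. Its gap is at most $N$ by assumption. From now on let $\eta<20$, and put
$$D=a(1+R)+(a\gamma R^2)^{1/3},\qquad\lambda_0=\frac{c_0a}D.$$

*Choice of curvature.* If $\gamma\lambda_0\ge100a^2$, take $\lambda=\lambda_0$. This is case (U), because $\gamma\lambda_0\le20c_0a\le a$. Otherwise take $\lambda=\lambda_0/400$, which is case (O). In both cases,
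$$\lambda\le c_0,\qquad\lambda R\le c_0,\qquad\lambda R\sqrt q\,W=\lambda^{3/2}\sqrt\gamma\,R/a\le c_0^{3/2}.$$
By (3), $\lambda$ is admissible. Moreover $a/\lambda\asymp D$, and since $R\le W$,
$$1/\lambda\lesssim1+R+(20WR^2)^{1/3}\lesssim W.$$
The terms $W+R+1/\lambda$ in Lemmas B.4 and B.5 thus contribute at most $N/2$ to the gap, if $C$ is large enough.

*Choice of instance.* If $\eta\lambda n\ge400$, Lemma B.4 blocks any prescribed number of rounds, and we are done. Otherwise
$$\gamma n\lesssim D.\tag{9}$$
With gap at most $N$, Lemma B.5 blocks all rounds $t\le cN/D$, and Lemma B.1 blocks all rounds $t\le cN/\eta$. It remains to prove that $Y:=\max\{1/D,1/\eta\}$ satisfies $Y\gtrsim n/(1+R)+P$. When $R=0$, the minima below are read as $W$.

Since $\gamma\le20a$ and $aR\le1$, we have $D\lesssim a+(aR)^{2/3}$. Therefore
$$Y\gtrsim\min\{W,(W/R)^{2/3}\}.\tag{10}$$
We next show that
$$Y\gtrsim\frac n{1+R}+\min\Big\{W,\frac{\sqrt{Wn}}R\Big\}.\tag{11}$$

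Suppose first that $D\le2a(1+R)$. Then $1/D\gtrsim W/(1+R)$, and (9) gives $1/\eta\gtrsim n/(1+R)$. Hence $Y\gtrsim(W+n)/(1+R)$. This implies (11) directly if $R\le1$, and by the AM–GM inequality if $R>1$.

Otherwise $R>0$ and $D\le2(a\gamma R^2)^{1/3}$. Then (9) gives $nD^2\lesssim aR^2$, that is, $1/D\gtrsim\sqrt{Wn}/R$. Since $D\ge a(1+R)$, the same inequality gives $nD\lesssim1+R$. So (11) holds in this case too.

Adding (10) and (11) completes the proof. ∎

### B.2 Main proof of Theorem 4.7

**Part (a).** On a noiseless instance all workers agree. The query point is $y_t=z_t-\hat\gamma g_{t-1}$, with $g_{-1}=0$. We distinguish three cases.

*Case 1: $\eta\ge20$.* Let $p_t$ be the query points produced by the constant gradient $-1$. They satisfy $p_0=0$ and $p_{t+1}-p_t\ge\eta(1-u^{t+2})$. Lemma B.2 with $G=1$ gives a function of gap at most $12W$ on which every query returns $-1$.

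*Case 2: $\eta<20$ and $\hat\gamma\ge20$.* Let $f'(y)$ be $y+1$ clipped to $[-1,1]$. The gap is $1/2$. We show by induction that $g_t=(-1)^t$, which holds at $t=0$. Summing (2) gives
$$z_t=-\eta\sum_{t'<t}(1-u^{t-t'+1})(-1)^{t'}\in[-\eta,0],$$
because the sum alternates and the moduli of its terms are nonincreasing and at most one. For odd $t$ we get $y_t\le-20$, so $g_t=-1$. For even $t\ge2$ we get $y_t\ge\hat\gamma-\eta\ge0$, so $g_t=1$.

*Case 3: $\eta<20$ and $\hat\gamma<20$.* Choose $\lambda\in\{c_0,c_0/400\}$ as in Section B.1 with $R=0$. A guard coordinate is displaced by at most $20$. In case (O) we have $\eta\lesssim a$, so the ramp $F_{1,\eta T+20}$ with $T=cNW$ proves the claim.

In case (U), use the instance (5) with two changes. Replace $R$ by $20$ in the guard. Let $H'(w)$ be $\tilde\lambda w$ clipped to $[-4\lambda A,4\lambda A]$, where $\tilde\lambda=\lambda/(1-\hat\gamma\lambda)\le2\lambda$. The function is still $1$-smooth, and its gap is $\lesssim aT+W$.

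The clock is displaced by at most $20(\delta+8\lambda A)\le380C_1\le A/4$. Steps 1 and 2 of Lemma B.5 therefore apply unchanged, so (7) and (8) hold.

Fix an oscillator coordinate, and now write $g_t$ for its gradient and $\bar\Lambda_t$ for its pulse. Without clipping, $g_t=\tilde\lambda(w_t-\hat\gamma g_{t-1}-\bar\Lambda_t)$. With $(\partial g)_t=g_t-g_{t-1}$, this is equivalent to
$$g_t=\lambda(w_t-h_t),\qquad h=\bar\Lambda-\hat\gamma\,\partial g.$$
Lemma B.3 gives $w=\kappa*h$. Substituting,
$$g=g^\circ+\hat\gamma\lambda\big(\partial g-(\partial\kappa)*g\big),\qquad g^\circ=\lambda(\kappa*\bar\Lambda-\bar\Lambda).$$
By (7), $|g_t^\circ|\le2\lambda A$. Since $\|\partial\kappa\|_1\le3$,
$$|g_t-g_t^\circ|\le100\lambda\max_{t'\le t}|g_{t'}|.$$

If there was no clipping before round $t$, these relations hold for the unclipped value in round $t$, and they bound it by $3\lambda A$. By induction there is no clipping up to round $T$, and
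$$|g_t-g_t^\circ|\le300\lambda^2A=300\lambda C_1\le1.$$
For the pair in (8) we have $|g_t^\circ|\ge4$, so $|g_t|\ge3$. The guard covers the rounds $t\le15W$. Taking $T=cNW$ proves (a).

**Part (b).** Apply Theorem 4.2 with $R=W^{-1/2}$, for which $P=W$. This gives an instance, in some dimension $d_0$, that blocks all rounds up to $T=cN(W+n)$ with probability at least $0.9$.

Split $\mathbb R^{md_0}$ into $m$ blocks of size $d_0$. On some block, the projected displacements $\tilde e_t^k$ satisfy
$$\sum_{t\le T}\sum_k\mathbb E\|\tilde e_t^k\|^2\le(T+1)K\bar\rho^2/m.$$
For large $m$, Markov's inequality shows that all of them have norm at most $R$ with probability at least $0.9$. Place the instance on this block, and let it be constant in the other coordinates. A union bound proves (b). ∎

## C. Upper Bounds

In this appendix all workers query the same point $y_t$. Write $G_t=\nabla f(y_t)$ and $g_t=G_t+\xi_t$. Conditionally on the past, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^2\le n$.

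### C.1 Proof of Proposition 4.1

We use the auxiliary sequence of Yu et al. (2019) and Lin et al. (2020), namely $\bar y_t=z_t+u^2Wv_t$. By (2), $\bar y_{t+1}=\bar y_t-\eta g_t$. Smoothness gives
$$\mathbb E_tf(\bar y_{t+1})-f(\bar y_t)\le-\frac\eta2\|G_t\|^2+\frac\eta2W^2\|v_t\|^2+\frac{\eta^2}2(\|G_t\|^2+n).$$
We have $v_t=-\gamma\sum_{t'<t}u^{t-1-t'}(G_{t'}+\xi_{t'})$. Young's convolution inequality and the orthogonality of the $\xi_{t'}$ give
$$\sum_{t<T}\mathbb E\|v_t\|^2\le2\eta^2\sum_{t<T}\mathbb E\|G_t\|^2+2\gamma^2WnT.$$
Here $\eta=1/(4W+60n)\le a/4$. Summing the first inequality therefore yields
$$\frac1T\sum_{t<T}\mathbb E\|G_t\|^2\le\frac{4N}{\eta T}+3\eta n\le\frac1{10}.\qquad∎$$

### C.2 Two lemmas on saturated look-ahead

For $\varrho>0$, write $\mu(v)=\nu+\|v\|$, $\psi(v)=\varrho v/\mu(v)$ and $\tau=\varrho/\nu$.

**Lemma C.1.** *The map $\psi$ is $\tau$-Lipschitz, and*
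$$\langle\psi(p)-\psi(p'),p-p'\rangle\ge\max\Big\{\frac{\varrho\nu\|p-p'\|^2}{\mu(p)\mu(p')},\ \frac{\|\psi(p)-\psi(p')\|^2}\tau\Big\}.\tag{12}$$
*For every centered random vector $\xi$,*
$$\|\mathbb E\psi(p+\xi)-\psi(p)\|\le\frac{3\varrho\,\mathbb E\|\xi\|^2}{\mu(p)^2}.\tag{13}$$

*Proof.* The Jacobian of $\psi$ is symmetric, with eigenvalues $\varrho\nu/\mu^2$ and $\varrho/\mu$ in $(0,\tau]$. So $\psi$ is the gradient of a convex $\tau$-smooth function, and cocoercivity gives the second bound in (12). For the first bound, note that
$$\frac{\mu(p)\mu(p')}\varrho\big(\psi(p)-\psi(p')\big)=\nu(p-p')+\big(\|p'\|p-\|p\|p'\big).$$
The inner product of the last bracket with $p-p'$ is $(\|p\|+\|p'\|)(\|p\|\|p'\|-\langle p,p'\rangle)$, which is nonnegative.

For (13), let $\theta=\|p+\xi\|-\|p\|$ and $\chi=\psi(p+\xi)-\psi(p)$. Then $\mu(p)\chi=\varrho\xi-\theta\psi(p+\xi)$. It follows that
$$\|\chi\|\le\frac{2\varrho\|\xi\|}{\mu(p)},\qquad\mu(p)\,\mathbb E\chi=-\psi(p)\,\mathbb E\theta-\mathbb E[\theta\chi].$$
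If $p\neq0$, Jensen's inequality gives $0\le\mathbb E\theta\le\mathbb E\|\xi\|^2/(2\|p\|)$. If $p=0$, then $\psi(p)=0$. Together with $|\theta|\le\|\xi\|$, this proves (13). ∎

**Lemma C.2 (Descent).** *Let $\alpha=10^{-5}$, $D=\gamma\tau$ and $\nu^2=\eta D$. Suppose that*
$$u\ge\tfrac12,\qquad\tau\ge1,\qquad\max\{\eta,\ a\tau,\ n/\tau,\ Dn\}\le\alpha.$$
*Then the potential $\Phi_t=f(y_t)+\frac u{2\gamma}\|v_t\|^2$ of Algorithm 1 satisfies*
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-\frac D{160}\,\mathbf 1\{\|G_t\|\ge1\}+22\alpha D.$$

*Proof.* Drop the index $t$, and define
$$m=uv-\gamma G,\qquad p=v-m=av+\gamma G,\qquad\chi=\psi(m)-\psi(v),$$
$$S=-\langle\chi,p\rangle\ge0,\qquad X=\|v\|/\nu.$$
Then $v_{t+1}=m-\gamma\xi$ and $\|v\|^2/\eta=DX^2$. By (2),
$$y_{t+1}-y_t=u^2v-\gamma(1+u)g+\chi+\chi',\qquad\chi'=\psi(m-\gamma\xi)-\psi(m).$$
Apply smoothness to $f(y_{t+1})$ and expand $\|v_{t+1}\|^2$. The terms $\pm u^2\langle G,v\rangle$ cancel. Since $u(1+u)/2\ge3/8$, we obtain
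$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-\tfrac38DX^2-\gamma\|G\|^2+\tfrac12\gamma n+\underbrace{\langle G,\chi\rangle}_{\text{(a)}}+\underbrace{\langle G,\mathbb E_t\chi'\rangle}_{\text{(b)}}+\underbrace{\tfrac12\mathbb E_t\|y_{t+1}-y_t\|^2}_{\text{(c)}}.$$

For (a), use $\gamma G=p-av$ and the bound $\|\chi\|^2\le\tau S$ from (12):
$$\text{(a)}\le\frac{-S+a\|v\|\sqrt{\tau S}}\gamma\le-\frac S{2\gamma}+\frac{a^2\tau\|v\|^2}{2\gamma}\le-\frac S{2\gamma}+\frac\alpha2DX^2.$$

For (b), inequality (13) gives $\text{(b)}\le3\varrho\gamma n(\|p\|+a\|v\|)/\mu(m)^2$. By Young's inequality, the first bound in (12), and $\mu(m)\ge\nu$,
$$\frac{3\varrho\gamma n\|p\|}{\mu(m)^2}\le\frac S{4\gamma}+\frac{9\varrho\gamma^3n^2\mu(v)}{\nu\,\mu(m)^3}\le\frac S{4\gamma}+9\gamma n\cdot an\,(1+X).$$
The last step uses $\tau\gamma^2/\nu^2=a$. The remaining part of (b) is at most $3a\tau\,\gamma nX$. Since $an\le a\tau\le1$ and $\gamma n=Dn/\tau\le\alpha D$,
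$$\text{(b)}\le\frac S{4\gamma}+12\alpha D(1+X).$$

For (c), use $\|\chi'\|\le\tau\gamma\|\xi\|$, $\gamma\le\alpha$ and $D=\eta a\tau\le\alpha^2$:
$$\text{(c)}\le2\|v\|^2+8\gamma^2(\|G\|^2+n)+2\tau S+2D^2n\le2\alpha DX^2+\gamma\|G\|^2+\frac S{8\gamma}+3\alpha D.$$

Adding these bounds and using $12X\le6+6X^2$ gives
$$\mathbb E_t\Phi_{t+1}-\Phi_t\le-\frac{DX^2}4-\frac S{8\gamma}+22\alpha D.$$
This proves the lemma if $\|G\|<1$ or $X\ge1$.

It remains to treat $\|G\|\ge1$ and $X<1$. From $\nu=\eta\sqrt{a\tau}$ we get $a\nu\le\gamma/2$ and $\gamma/\nu=\sqrt{a/\tau}\le1$. Hence $\|p\|\ge\gamma/2$, $\mu(v)\le2\nu$ and $\mu(m)\le2\nu+\|p\|$. By (12) and the monotonicity of $x\mapsto x^2/(2\nu+x)$,
$$S\ge\frac{\varrho\|p\|^2}{2(2\nu+\|p\|)}\ge\frac{\varrho\gamma^2}{8(2\nu+\gamma/2)}\ge\frac{\tau\gamma^2}{20}.$$
Thus $S/(8\gamma)\ge D/160$. ∎

### C.3 Main proof of Theorem 4.3

Let $U=n+P$. If $U\ge\alpha^2W$, take $\varrho=0$. Then $W+n\lesssim U$, and the claim follows from Proposition 4.1 and Markov's inequality.

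Otherwise $P<W$, so $R>0$ and $P=(W/R)^{2/3}+\sqrt{Wn}/R\ge1$. In particular $W>\alpha^{-2}$, so $u\ge1/2$. Choose
$$D=\frac{\alpha^2}U,\qquad\tau=\frac{\max\{n,DW\}}\alpha,\qquad\gamma=\frac D\tau,\qquad\nu=\sqrt{\eta D},\qquad\varrho=\tau\nu.$$
The hypotheses of Lemma C.2 hold:

- $\eta=DW/\tau\le\alpha$ and $n/\tau\le\alpha$, by the choice of $\tau$.
- $a\tau=\max\{an,D\}/\alpha\le\alpha$, because $n\le\alpha^2W$ and $U\ge1$.
- $Dn\le\alpha^2$, because $n\le U$.
- $\tau\ge1$, because $DW>1$.

The radius is allowed. Indeed, $U^2\ge Wn/R^2$ and $U^3\ge W^2/R^2$, so
$$\varrho^2=D^2W\tau=\max\Big\{\frac{\alpha^3Wn}{U^2},\ \frac{\alpha^5W^2}{U^3}\Big\}\le R^2.$$

Finally, $\Phi_0=f(0)$ and $\Phi_T\ge\inf f$. Summing Lemma C.2 over $t<T$ gives
$$\frac1T\sum_{t<T}\Pr(\|G_t\|\ge1)\le\frac{160N}{DT}+3520\,\alpha.$$
The right-hand side is at most $1/10$ once $T\ge3200\,\alpha^{-2}N(n+P)$. ∎
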